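# Theoretical Limits of Lipschitz Generators in Competition with Real Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Zhang and Ding (2018) measure the generalization of a conditional generator by comparing its translations of the source samples with real target samples. We determine how far a $(1+\delta)$-Lipschitz generator can win this comparison when both distributions are uniform on a flat $d$-dimensional torus and the error is the squared quadratic Wasserstein distance. The generator may depend arbitrarily on the $n$ samples. For $d=2$, the best error is asymptotic to $\log\min\{n,\delta^{-2}\}/(4\pi n)$, which extends the Ambrosio–Stra–Trevisan theorem from the identity map to the best generator. For $d=3$, the best relative gain over real samples has order exactly $\delta^{2/3}$. For $d\ge4$, it is $\delta$ up to a power of $\log(1/\delta)$. The lower bounds rest on a rigidity inequality that lets a single dual solution control all generators at once.

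## 1. Introduction

In adversarial image-to-image translation (Isola et al., 2017), a generator $G$ receives finitely many source images, so its output inherits their sampling error. Building on Arora et al. (2017), Pan et al. (2018, Definition 4.2) say that $G$ generalizes with error $\epsilon_{\rm adv}$ if, with high probability,

$$D(G_\#\hat\mu^m_{\mathcal M},\nu_{\mathcal N})-D(\hat\nu^n_{\mathcal N},\nu_{\mathcal N})<\epsilon_{\rm adv}.$$

Here $\hat\mu^m_{\mathcal M}$ and $\hat\nu^n_{\mathcal N}$ are empirical versions of the source and target distributions. For a generator with Lipschitz constant $M_G$, their Theorem 4.1 gives the sufficient condition

$$\epsilon_{\rm adv}>\epsilon_{\rm classical}+\eta+M_G\,D(\hat\mu^m_{\mathcal M},\mu_{\mathcal M})-D(\hat\nu^n_{\mathcal N},\nu_{\mathcal N}),\tag{1}$$

where $\eta$ bounds the empirical risk and $\epsilon_{\rm classical}$ bounds the classical generalization gap. They then study $\epsilon_{\rm adv}=0$, the case in which generated samples are better than real ones. Two questions remain.

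- Condition (1) charges the generator for the whole source sampling error. How much of this error can a generator remove?
- Their analysis favors learning on local charts. Can another strategy do better?

Pan et al. take $D$ to be the Łukaszyk–Karmowski metric. It is affine in each argument, so a constant generator always minimizes it. We therefore use the Wasserstein distance $W_2$. To isolate sampling error, we take $m=n$ and let both distributions be the uniform law $\nu$ on $\mathbb R^d/\mathbb Z^d$. Put

$$e_n=n^{2/d}\,\mathbb E\,W_2^2(\hat\nu^n,\nu),\qquad e_n(\delta)=n^{2/d}\,\mathbb E\inf_{\mathrm{Lip}(G)\le1+\delta}W_2^2(G_\#\hat\mu^n,\nu),$$

where $G$ maps the torus to itself. We call $\Gamma_n(\delta)=e_n-e_n(\delta)$ the *gain*. The infimum is inside the expectation, so a lower bound on $e_n(\delta)$ applies to every architecture, loss and training procedure that respects the Lipschitz bound.

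**Theorem 1.1** [Optimal Gain]. *There are constants $c,C,\delta_0>0$, depending only on $d$, such that the following hold.*

*(a) Let $d=2$, $\delta\ge0$ and $N=\min\{n,\delta^{-2}\}$. As $N\to\infty$,*
$$e_n(\delta)=\Big(\frac1{4\pi}+o(1)\Big)\log N.$$

*(b) Let $d=3$, $0<\delta\le\delta_0$ and $n\ge\delta^{-2}$. Then*
$$c\,\delta^{2/3}\le\Gamma_n(\delta)\le C\,\delta^{2/3}.$$

*(c) Let $d\ge4$, $0<\delta\le\delta_0$ and $n\ge\delta^{-2}$. Then*
$$c\,\delta\le\Gamma_n(\delta)\le C\,\delta\log^C(1/\delta).$$

Without a generator, this is the random matching problem. Ajtai et al. (1984) discovered the planar logarithm. Following a prediction of Caracciolo et al. (2014), Ambrosio et al. (2019) proved $e_n\sim(\log n)/4\pi$, and Armegioiu et al. (2026) found the bipartite constants for all power costs. For $d\ge3$, $e_n$ has constant order; see Goldman and Trevisan (2021). Dimension four is also critical for the variance of the cost (Feng and Mordant, 2026). Del Barrio and Matrán (2013) showed that trimming a fixed fraction of the mass removes the planar logarithm. None of these results allows a map to move the samples.

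Closer to our setting, Stéphanovitch et al. (2022) and Vardanyan et al. (2024) study how well a Lipschitz image of a *continuous* distribution fits an empirical one. Dymond (2020) maps random lattice subsets onto a grid with polylogarithmic Lipschitz constant. Benjamini et al. (2026) determine, up to logarithms, the distortion between two samples on an interval. For a sample-dependent generator with $\delta>0$, the only earlier lower bound we know is the quantization bound $e_n(\delta)\ge c$, which does not depend on $\delta$.

Our contributions are as follows.

1. A rigidity inequality and a duality bound that hold for all nearly non-expansive generators (Section 3).
2. Lower bounds on the error in every dimension $d\ge2$ (Section 4).
3. Localized generators that attain these bounds, up to logarithms when $d\ge4$ (Section 5).

## 2. Preliminaries

### 2.1 Samples at Unit Density

We rescale to $\mathbb T=\mathbb R^d/\ell\mathbb Z^d$ with $\ell=n^{1/d}$, and identify objects on $\mathbb T$ with periodic objects on $\mathbb R^d$. Let $\lambda$ be Lebesgue measure, let $x_1,\dots,x_n$ be independent uniform points, and put
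$$\mu=\sum_i\delta_{x_i},\qquad \xi=\mu-\lambda.$$
For a measure $\alpha$ of mass $n$ on $\mathbb T$, write $\langle F\rangle_\alpha=\frac1n\int_{\mathbb T}F\,d\alpha$, with $\langle F\rangle=\langle F\rangle_\lambda$, and
$$\mathcal C(\alpha)=\frac1n\min_{\pi\in\Pi(\alpha,\lambda)}\int \mathrm{dist}(x,y)^2\,d\pi .$$
Thus $e_n=\mathbb E\,\mathcal C(\mu)$ and $e_n(\delta)=\mathbb E\inf_G\mathcal C(G_\#\mu)$. Constants $c,C$ depend only on $d$ and may change from line to line.

A *potential* is a periodic function $\varphi$ such that $\frac12|y|^2+\varphi(y)$ is convex. We write $v=\nabla\varphi$ and $T=\mathrm{id}+v$. By the periodic Brenier theorem (Cordero-Erausquin, 1999), there is a unique potential of mean zero with $T_\#\lambda=\mu$, and it satisfies $\mathcal C(\mu)=\langle|v|^2\rangle$. We call it the *optimal potential*.

### 2.2 Size of Random Fields

For a periodic random field $F$ with translation-invariant law and a deterministic $A>0$, we write $F\prec A$ if
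$$\Big\|\sup_{B(0,1)}|F|\Big\|_{L^q(\mathbb P)}\le Cq^CA\qquad\text{for all }q\ge1.$$
Suprema of gradients are taken over points of differentiability. By the Minkowski and Hölder inequalities, such bounds can be added, integrated and multiplied. Define
$$F^\sharp(y)=\sup_{z\in\mathbb R^d}\frac{|F(z)|}{(1+|z-y|)^{1/16}}.$$
Let $P_t=e^{t\Delta}$ be convolution with the Euclidean heat kernel $p_t$.

**Lemma 2.1.** *If $F\prec A$, then $F^\sharp\prec A$ and $(\mathbb E\langle|F|^q\rangle_\mu)^{1/q}\le Cq^CA$ for all $q\ge1$. Moreover,*
$$\nabla^kP_t\xi\prec t^{-d/4-k/2}\qquad(t\ge1,\ k=0,1,2).\tag{2}$$

*Proof.* See Appendix A.1.

## 3. Rigidity of Nearly Non-Expansive Generators

A Lipschitz bound limits expansion, but still permits folding and collapsing. This section shows that such contraction can occur only on a small part of the torus.

### 3.1 Contraction as Loss of Volume

Call $G$ *regular* if $G=I\circ(\mathrm{id}+u)$, where $I$ is an isometry of $\mathbb T$ and $u:\mathbb T\to\mathbb R^d$ is continuous. Isometries preserve $\mathcal C$, so we may take $I=\mathrm{id}$ and regard $G$ as a map of $\mathbb R^d$ with the same Lipschitz constant.

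**Lemma 3.1.** *For small $\delta_0$, every $(1+\delta_0)$-Lipschitz map of $\mathbb T$ is regular or has an image that misses a ball of radius $c\ell$. For $\delta\le\delta_0$, restricting to regular maps increases $e_n(\delta)$ by at most $C\ell^2e^{-cn}$.*

**Lemma 3.2** [Rigidity]. *Let $G=\mathrm{id}+u$ be $L$-Lipschitz, with $u$ periodic and $L=1+\delta\le2$. Then $G$ has a Borel right inverse $S$ that commutes with lattice translations. The measure $\rho=S_\#\lambda$ has density $L^d-\sigma$, where $0\le\sigma\le L^d$ and $\langle\sigma\rangle=L^d-1$. Moreover,*
$$|G(x)-G(y)|^2\ge\big(1-C_1\sigma^*(y)\big)|x-y|^2\qquad(x,y\in\mathbb R^d),$$
*where $\sigma^*$ is the Hardy–Littlewood maximal function and $C_1=C_1(d)$.*

*Sketch of Proof.* If $G$ brings two points closer, the union of two balls around them loses volume. This is the elementary two-ball case of the Kneser–Poulsen inequality (see Bezdek and Connelly, 2002). Since $G$ is onto, it has only $O(\delta)$ volume to lose per unit volume. Both lemmas are proved in Appendix A.2.

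### 3.2 One Certificate for All Generators

**Definition 3.1.** Let $A\ge0$ be a number and $B\ge0$ a periodic function. Continuous periodic functions $f,g$ form an *$(A,B)$-certificate* if $|f|,|g|\le A+B$ pointwise and
$$f(x)-g(y)\le\min\Big\{|x-y|^2,\ \tfrac12|x-y|^2+B(y)\Big\}\qquad(x,y\in\mathbb R^d).\tag{3}$$
Its *value* is $J=\langle f\rangle_\mu-\langle g\rangle$.

The first bound in (3) is the Kantorovich constraint and gives $\mathcal C(\mu)\ge J$. The other requirements make this estimate stable under a generator.

**Theorem 3.1** [Uniform Duality]. *Let $0<\delta\le\delta_0$ and $n\ge\delta^{-2}$. Suppose a random $(A,B)$-certificate has deterministic $A$ and $B\prec b$, where $b\ge1$. Then*
$$e_n(\delta)\ge\mathbb EJ-C\delta\big(A+b\log^C(1/\delta)\big).$$

*Proof.* See Appendix A.2.

## 4. Limits of Generalization

### 4.1 Certificates from Tilted Potentials

Theorem 3.1 calls for certificates of large value and small amplitude. The next lemma subtracts a smooth function from a potential, at a price given essentially by its Dirichlet energy.

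**Lemma 4.1.** *Let $\varphi$ be a potential and let $\psi$ be smooth and periodic. Put $K=(\nabla^2\psi)^\sharp$ and $\Lambda=2+v^\sharp+(\nabla\psi)^\sharp+K$. There are continuous periodic $f,g$ that satisfy (3) with $B=\Lambda^C$, and*
$$|f-2(\varphi-\psi)|\le\Lambda^C,\qquad |g-2(\varphi-\psi)|\le\Lambda^C.$$
*If $\varphi$ is the optimal potential, their value satisfies*
$$J\ge\mathcal C(\mu)-\langle|\nabla\psi|^2\rangle-\langle K\Lambda^C\rangle.\tag{4}$$
*If $\varphi=0$, it satisfies*
$$J\ge2\langle\psi\rangle-2\langle\psi\rangle_\mu-\langle|\nabla\psi|^2\rangle-\langle K\Lambda^C\rangle.\tag{5}$$

To use (4), we need bounds on the optimal potential. Estimates of this kind come from the large-scale regularity theory of Goldman, Huesmann and Otto (2021) and Goldman and Huesmann (2022). We include a blow-up proof of the form needed here.

**Lemma 4.2.** *For $d\ge3$, the optimal potential satisfies $v\prec1$. For $R\ge2$ and $k=1,2$,*
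$$\nabla^kP_{R^2}\varphi\prec R^{2-d/2-k}+R^{-k},\qquad \varphi-P_{R^2}\varphi-\int_1^{R^2}P_t\xi\,dt\prec\log R.$$

*Proof.* Both lemmas are proved in Appendix A.3.

### 4.2 Lower Bounds on the Error

**Theorem 4.1.** *Under the respective assumptions of Theorem 1.1,*

- *$e_n(\delta)\ge\frac1{4\pi}\log N-C\log\log N$ for $d=2$ and large $N$;*
- *$\Gamma_n(\delta)\le C\delta^{2/3}$ for $d=3$;*
- *$\Gamma_n(\delta)\le C\delta\log^C(1/\delta)$ for $d\ge4$.*

*Sketch of Proof.* For $d=2$, we use the heat-smoothed Poisson potential of Ambrosio et al. (2019), with scales above roughly $\sqrt N$ removed. For $d\ge3$, we remove scales above $R$ from the optimal potential. When $d=3$, this costs $R^{-1}$ in value and, after a truncation at each scale, leaves amplitude $R^{1/2}$. Balancing $R^{-1}$ against $\delta R^{1/2}$ gives $\delta^{2/3}$. The full proof is in Appendix A.4.

## 5. Optimality of Localized Generators

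### 5.1 Matching Constructions

**Theorem 5.1.** *Under the respective assumptions of Theorem 1.1,*

- *$e_n(\delta)\le(\frac1{4\pi}+o(1))\log N$ for $d=2$;*
- *$\Gamma_n(\delta)\ge c\delta^{2/3}$ for $d=3$;*
- *$\Gamma_n(\delta)\ge c\delta$ for $d\ge4$.*

*Sketch of Proof.* For $d=2$, the generator resizes charts of about $\delta^{-2}$ samples until their areas equal their sample counts. It uses the dyadic construction of Rivière and Ye (1996), which Dymond (2020) also applied to random points. For $d=3$, it corrects one density fluctuation in each chart of side about $\delta^{-2/3}$. For $d\ge4$, it separates nearly duplicated samples. See Appendix A.5.

Theorems 4.1 and 5.1 together prove Theorem 1.1. They also give a high-probability statement, as the definition of Pan et al. requires.

**Corollary 5.1.** *Let $\varrho_n=\inf_{\mathrm{Lip}(G)\le1+\delta}W_2(G_\#\hat\mu^n,\nu)\,/\,W_2(\hat\nu^n,\nu)$.*

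- *If $d=2$ and $\delta=n^{-a}$ with $0<a\le\frac12$, then $\varrho_n\to\sqrt{2a}$ in probability.*
- *If $d\ge3$ and $\delta\in(0,\delta_0]$ is fixed, then $c\,\Gamma_n(\delta)\le1-\varrho_n\le C\,\Gamma_n(\delta)$ with probability tending to one.*

*Proof.* See Appendix A.5.

### 5.2 Discussions & Interpretations

**Role of the Lipschitz Constant.** When the distributions and sample sizes agree, the last two terms of (1) have negative total mean only if $M_G<1$. For $W_2$ on the torus, the useful range is the opposite one. A map with $M_G<1$ is not onto, so by Lemma 3.1 its error stays bounded away from zero. A regular map with $M_G=1$ is an isometry and gains nothing.

**Value of Localization.** In the plane, a generator can reduce the global matching task to local tasks on about $\delta^{-2}$ samples each. Theorem 4.1 shows that no other use of the Lipschitz budget improves the leading constant.

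**Effect of Dimension.** For fixed small $\delta$, a planar generator improves on real samples by an unbounded factor as $n$ grows. For $d\ge4$, the relative improvement is only $\delta^{1+o(1)}$, however large the dataset is.

## 6. Conclusion and Further Directions

We have found the best generalization error, in the sense of Pan et al., for nearly non-expansive generators on a flat torus. The result is asymptotically exact for $d=2$ and exact up to constants for $d=3$. For $d\ge4$ a logarithmic gap remains.

The constructions use knowledge of the target distribution, and the lower bounds hold even with that knowledge. Curved manifolds, non-uniform densities, the distance $W_1$ and large Lipschitz constants are not covered, and are natural next cases.

## Appendix A. Proofs

### A.1 Preliminaries

**Proof of Lemma 2.1.** Cover $\mathbb R^d$ by unit balls centered at the points $z$ of a fixed lattice. By stationarity,
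$$\mathbb E\,F^\sharp(0)^q\le C^q\sum_z(1+|z|)^{-q/16}\;\mathbb E\sup_{B(0,1)}|F|^q.$$
The sum is bounded for $q\ge32d$, and smaller $q$ follow by monotonicity. Since $F^\sharp\le2F^\sharp(0)$ on $B(0,1)$, we get $F^\sharp\prec A$.

Next,
$$\langle|F|^q\rangle_\mu\le C\Big\langle\mu(B(\cdot,1))\sup_{B(\cdot,1)}|F|^q\Big\rangle.$$
Cauchy–Schwarz and $\mathbb E\mu(B(0,1))^2\le C$ give the second assertion.

Finally, $P_t\xi(z)=\sum_iH_t(z-x_i)$, where
$$H_t(z)=\frac1n\sum_{\omega\in(2\pi/\ell)\mathbb Z^d\setminus\{0\}}e^{-t|\omega|^2+i\omega\cdot z}.$$
The zero mode is absent, so $\frac1n\sum_{\omega\ne0}|\omega|^je^{-t|\omega|^2}\le C_jt^{-(d+j)/2}$ for all $t>0$. The independent centered summands of $\nabla^jP_t\xi(z)$ are therefore bounded by $C_jt^{-(d+j)/2}$ and have total variance at most $C_jt^{-d/2-j}$. For $t\ge1$, Bernstein's inequality gives $\|\nabla^jP_t\xi(z)\|_q\le C_jq\,t^{-d/4-j/2}$. Sobolev embedding on the unit ball, with $k\le j\le k+d$, proves (2). ∎

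### A.2 Rigidity

**Proof of Lemma 3.1.** Scale to $\ell=1$. If the first assertion fails, there are non-regular maps $G_j$ with $\mathrm{Lip}(G_j)\le1+1/j$ and $1/j$-dense images. A subsequence converges uniformly to a $1$-Lipschitz surjection $I$. Such a self-map of a compact metric space is an isometry (Burago et al., 2001, Section 1.6). For large $j$, the map $I^{-1}\circ G_j$ moves every point by less than $1/4$, so it has the form $\mathrm{id}+u$. This is a contradiction.

Return to general $\ell$. A non-regular map has $\mathcal C(G_\#\mu)\ge c_1\ell^2$, because the center of the missed ball must be served from outside it. The identity is regular, so the two infima agree when $\mathcal C(\mu)\le c_1\ell^2$. Hoeffding's inequality for the counts in a fixed, sufficiently fine grid shows that this fails with probability at most $Ce^{-cn}$. All costs are at most $d\ell^2$, which proves the second assertion. ∎

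**Proof of Lemma 3.2.** Since $u$ is bounded, $G$ is proper, and it is onto by Brouwer's theorem. Let $S(z)$ be the lexicographically smallest point of the compact set $G^{-1}(z)$. This map is Borel and commutes with lattice translations, so $\rho$ has mass $n$ per period. For compact $U$ we have $S^{-1}(U)\subset G(U)$, and hence
$$\rho(U)\le|G(U)|\le L^d|U|.$$
This gives the assertions about $\sigma$.

Let $V(t)$ be the volume of the union of two unit balls whose centers are $t$ apart. For $0\le t\le1$,
$$V'(t)=\omega_{d-1}(1-t^2/4)^{(d-1)/2}\ge c,$$
where $\omega_{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$. Given $x\ne y$, put $r=|x-y|$ and $t=|G(x)-G(y)|/(Lr)\le1$. Let $U$ be the union of the closed balls of radius $r$ about $x$ and $y$. Then $G(U)$ lies in the union of the balls of radius $Lr$ about $G(x)$ and $G(y)$. Therefore
$$\int_U\sigma\ge L^d|U|-|G(U)|\ge(Lr)^d\big(V(1)-V(t)\big)\ge cr^d(1-t).$$
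Since $U$ lies in the closed ball of radius $2r$ about $y$, we get $1-t\le C\sigma^*(y)$. Finally, $|G(x)-G(y)|^2\ge r^2t^2\ge r^2\big(1-2(1-t)\big)$. ∎

**Proof of Theorem 3.1.** Fix the sample and a regular $G=\mathrm{id}+u$. Take $S,\rho,\sigma$ from Lemma 3.2 and put $\theta=C_1\sigma^*$. Lift an optimal coupling of $G_\#\mu$ and $\lambda$ to a coupling of $\mu$ and $\lambda$, and apply $S$ to its second coordinate. This gives $\pi\in\Pi(\mu,\rho)$ with
$$\mathcal C(G_\#\mu)=\frac1n\int\mathrm{dist}(G(x),G(y))^2\,d\pi.$$
For each pair, choose representatives in $\mathbb R^d$ for which this distance equals $|G(x)-G(y)|$.

If $\theta(y)\le\frac12$, combine the two bounds in (3) with weights $1-2\theta(y)$ and $2\theta(y)$. This gives
$$f(x)-g(y)\le(1-\theta(y))|x-y|^2+2\theta(y)B(y),$$
and Lemma 3.2 bounds the first term by $|G(x)-G(y)|^2$. If $\theta(y)>\frac12$, use $f(x)-g(y)\le2A+B(x)+B(y)$. In both cases,
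$$f(x)-g(y)\le|G(x)-G(y)|^2+2A\,\mathbf 1_{\{\theta(y)>1/2\}}+2\theta(y)\big(B(x)+B(y)\big).\tag{6}$$

Let $q=\log(1/\delta)\ge2$ and $q'=q/(q-1)$. Since $\sigma\le2^d$ and $\langle\sigma\rangle\le C\delta$, we have $\langle\sigma^{q'}\rangle^{1/q'}\le C\delta^{1-1/q}\le C\delta$. The weak and strong maximal inequalities for periodic functions give
$$\langle\mathbf 1_{\{\theta>1/2\}}\rangle\le C\delta,\qquad\langle\theta^{q'}\rangle^{1/q'}\le Cq\delta.$$
Also,
$$|\langle g\rangle_\rho-\langle g\rangle|\le\big\langle|L^d-1-\sigma|(A+B)\big\rangle\le C\delta\big(A+\langle B^q\rangle^{1/q}\big).$$
Integrate (6) against $\pi$, using $\rho\le2^d\lambda$ and Hölder's inequality:
$$\mathcal C(G_\#\mu)\ge J-C\delta A-Cq\delta\big(\langle B^q\rangle_\mu^{1/q}+\langle B^q\rangle^{1/q}\big).$$
The right side does not depend on $G$. Take the infimum over regular maps, then take expectations and apply Lemmas 2.1 and 3.1. The term $C\ell^2e^{-cn}$ is $O(\delta)$ because $n\ge\delta^{-2}$. ∎

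### A.3 Potentials

**Proof of Lemma 4.1.** Since $\Lambda\ge2$, constant factors can be absorbed into $\Lambda^C$. Put $h=\varphi-\psi$ and
$$f_0(x)=\min_z\{2\varphi(z)+|x-z|^2\},\qquad f=f_0-2\psi,\qquad g(y)=\max_x\{f(x)-|x-y|^2\},$$
with both extrema over $\mathbb R^d$. The first bound in (3) holds by definition.

*Pointwise bounds.* For each $F\in\{\varphi,\psi,h\}$,
$$|F(x)-F(y)|\le\Lambda(y)(1+|x-y|)^{17/16}\le\tfrac14|x-y|^2+\Lambda(y)^C.$$
Thus $2\varphi-\Lambda^C\le f_0\le2\varphi$, which gives $|f-2h|\le\Lambda^C$. It also gives
$$f(x)\le2h(x)\le2h(y)+\tfrac12|x-y|^2+\Lambda(y)^C,\tag{7}$$
and so $g\le2h+\Lambda^C$.

Where $\varphi$ is differentiable, convexity gives $f_0(Ty)=2\varphi(y)+|v(y)|^2$. Hence
$$g(y)\ge2\varphi(y)-2\psi(Ty)\ge2h(y)-\Lambda(y)^C.$$
The resulting bound on $g$ extends to all $y$ by continuity. Together with (7), it proves the second bound in (3).

*The mean of $g$.* Let $x=y+w$ attain the maximum defining $g(y)$. Then $|w|^2=f(x)-g(y)$, so (3) gives $|w|\le\Lambda(y)^C$. Put $a=\nabla\psi(y)$. The definition of $f_0$ and Taylor's formula give
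$$f_0(x)\le2\varphi(y-a)+|w+a|^2,\qquad2\psi(x)\ge2\psi(y)+2a\cdot w-(K\Lambda^C)(y).$$
Therefore
$$g(y)\le2\varphi(y-\nabla\psi(y))-2\psi(y)+|\nabla\psi(y)|^2+(K\Lambda^C)(y).\tag{8}$$

Let $Y_s=\mathrm{id}-s\nabla\psi$ for $0\le s\le1$, and first suppose that $\varphi$ is smooth. Then
$$\frac d{ds}\langle\varphi\circ Y_s\rangle=-\langle(v\circ Y_s)\cdot\nabla\psi\rangle.$$
We have $|v\circ Y_s|\le\Lambda^C$ and $|\nabla\psi-(\nabla\psi\circ Y_s)\det\nabla Y_s|\le K\Lambda^C$. Since $Y_s$ has degree one on $\mathbb T$,
$$\big\langle\big((v\cdot\nabla\psi)\circ Y_s\big)\det\nabla Y_s\big\rangle=\langle v\cdot\nabla\psi\rangle,$$
whether or not $Y_s$ is injective. Integrating in $s$ gives
$$\langle\varphi\circ Y_1\rangle\le\langle\varphi\rangle-\langle v\cdot\nabla\psi\rangle+\langle K\Lambda^C\rangle.$$
Mollification at scales below one at most doubles $v^\sharp$, so this inequality extends to every potential.

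Taylor's formula also gives $|\psi\circ T-\psi-v\cdot\nabla\psi|\le K\Lambda^C$. Averaging (8), we obtain
$$\langle g\rangle\le2\langle\varphi\rangle-2\langle\psi\circ T\rangle+\langle|\nabla\psi|^2\rangle+\langle K\Lambda^C\rangle.$$
For the optimal potential, $\langle f\rangle_\mu=\langle f\circ T\rangle=2\langle\varphi\rangle+\mathcal C(\mu)-2\langle\psi\circ T\rangle$, which gives (4). For $\varphi=0$, we have $T=\mathrm{id}$ and $f=-2\psi$, which gives (5). ∎

**Proof of Lemma 4.2.**

*Step 1: an identity.* For any potential, of any period, put $\xi=T_\#\lambda-\lambda$. Taylor expansion in
$$P_t\xi(z)=\int_{\mathbb R^d}\big[p_t(z-y-v(y))-p_t(z-y)\big]dy$$
gives
$$\partial_tP_t\varphi=\mathcal E_t-P_t\xi,\qquad\mathcal E_t(z)=\int_{\mathbb R^d}\!\int_0^1(1-s)\,\nabla^2p_t(z-y-sv(y))[v(y),v(y)]\,ds\,dy.\tag{9}$$
By periodicity, $\nabla^kP_t\varphi\to0$ as $t\to\infty$ for $k\ge1$. Hence
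$$\nabla^kP_\tau\varphi=\int_\tau^\infty\nabla^k(P_t\xi-\mathcal E_t)\,dt\qquad(k=1,2).\tag{10}$$

*Step 2: compactness.* We claim that, for some $\gamma=\gamma(d)>0$, no potential differentiable at $0$ satisfies all of
$$|v(0)|\ge\tfrac12,\qquad|v(y)|\le(1+|y|)^{1/4},\qquad|\nabla P_t\xi(z)|\le\gamma\,t^{-9/8}(1+|z|)\tag{11}$$
for all $y$, $z$ and $t\ge1$.

Otherwise, take such potentials $\varphi_j$ with $\gamma_j\to0$ and $\varphi_j(0)=0$. Along a subsequence, $\frac12|y|^2+\varphi_j$ converges locally uniformly to a convex function $U$, and the gradients converge almost everywhere. By dominated convergence, $P_1((\nabla U)_\#\lambda)$ is constant. Convolution with $p_1$ is injective on tempered distributions, so $(\nabla U)_\#\lambda=\beta\lambda$ for some $\beta>0$.

The vectors that are subgradients of $U$ at two distinct points form a null set, and the preimage of this set under $\nabla U$ is therefore null. Consequently $\beta|\partial U(E)|=|E|$ for every Borel set $E$. Thus $\det\nabla^2U=1/\beta$ in the Alexandrov sense.

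The Jörgens–Calabi–Pogorelov theorem states that a finite convex Alexandrov solution on $\mathbb R^d$ with constant positive right side is a quadratic polynomial (see Figalli, 2017, Chapter 4). So $\nabla U-\mathrm{id}$ is affine, and by the growth bound it is a constant $v_\infty$. Limits of subgradients are subgradients, so $|v_\infty|\ge\frac12$.

On the other hand, $|y+sv_j(y)|\ge|y|/2-C$ and $|v_j(y)|^2\le(1+|y|)^{1/2}$. These give $|\nabla\mathcal E_t(0)|\le Ct^{-5/4}$ for $t\ge1$, uniformly in $j$. By (10), $|P_\tau v_j(0)|\le8\gamma_j+C\tau^{-1/4}$ for $\tau\ge1$. Letting $j\to\infty$ and then $\tau\to\infty$ gives $v_\infty=0$, a contradiction.

*Step 3: the displacement.* Return to the optimal potential and put $Z=\sup_{t\ge1}t^{9/8}(\nabla P_t\xi)^\sharp(0)$. Since $(P_sF)^\sharp\le C(1+s)^{1/32}F^\sharp$,
$$Z\le C\sum_{j\ge0}2^{37j/32}(\nabla P_{2^j}\xi)^\sharp(0).$$
For $d\ge3$, (2) gives $\nabla P_t\xi\prec t^{-5/4}$. Hence $\|Z\|_q\le Cq^C$.

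Let $H$ be the smallest number at least $1$ such that $|v(y)|\le H^{3/4}(H+|y|)^{1/4}$ at all points of differentiability. It is finite because $v$ is bounded. If $H>1$, there is $y_0$ with $|v(y_0)|\ge D/2$, where $D=H^{3/4}(H+|y_0|)^{1/4}$. Note that $H\le D\le H+|y_0|\le D^4$.

The rescaled potential $D^{-2}\varphi(y_0+Dy)$ therefore satisfies the first two conditions in (11). Its associated measure $\tilde\xi$ satisfies, for $t\ge1$,
$$|\nabla P_t\tilde\xi(z)|=D\,|\nabla P_{D^2t}\xi(y_0+Dz)|\le\frac ZD\,t^{-9/8}(1+|z|)^{1/16}.$$
Step 2 forces $D\le Z/\gamma$. Thus $H\le\max\{1,Z/\gamma\}$, and $v\prec1$.

*Step 4: the remaining bounds.* For $t\ge1$,
$$|\nabla^jp_t(w+w')|\le C_jt^{-(d+j)/2}(1+|w|/\sqrt t)^{-d-1}(1+|w'|)^{d+1}.$$
So, for $k=0,1,2$,
$$\sup_{B(0,1)}|\nabla^k\mathcal E_t|\le Ct^{-1-k/2}\int t^{-d/2}(1+|y|/\sqrt t)^{-d-1}(2+|v(y)|)^{d+3}\,dy.$$
Minkowski's inequality gives $\nabla^k\mathcal E_t\prec t^{-1-k/2}$. The first displayed bound of the lemma follows from (2) and (10). For the second, integrate (9) from $1$ to $R^2$ and use $|\varphi-P_1\varphi|\le Cv^\sharp$. ∎

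### A.4 Limits of Generalization

**Proof of Theorem 4.1.**

*Dimension two.* By monotonicity we may increase $\delta$ to $N^{-1/2}$. Then $n\ge\delta^{-2}$. For a large constant $C'$, put
$$a=\log^{2C'}N,\qquad R=\frac{\sqrt N}{\log^{C'}N},\qquad\psi=-\int_a^{R^2}P_t\xi\,dt.$$
By (2), $\psi\prec R$, $\nabla\psi\prec\log N$ and $\nabla^2\psi\prec a^{-1/2}$. Lemma 4.1 with $\varphi=0$ gives a certificate with $A=0$ and $B=2|\psi|+\Lambda^C$. For large $N$, we have $B\prec R$.

Let $m(\omega)=e^{-a|\omega|^2}-e^{-R^2|\omega|^2}\in[0,1]$. For each nonzero frequency, $\mathbb E|\int_{\mathbb T}e^{-i\omega\cdot x}d\xi|^2=n$. Hence
$$\mathbb E\big(\langle\psi\rangle-\langle\psi\rangle_\mu\big)=\frac1n\sum_{\omega\ne0}\frac{m(\omega)}{|\omega|^2}=:\Theta,\qquad\mathbb E\langle|\nabla\psi|^2\rangle=\frac1n\sum_{\omega\ne0}\frac{m(\omega)^2}{|\omega|^2}\le\Theta.$$
The periodic heat kernel at the origin is at least $1/(4\pi t)$, so
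$$\Theta\ge\int_a^{R^2}\Big(\frac1{4\pi t}-\frac1n\Big)dt\ge\frac1{4\pi}\log\frac{R^2}a-1.$$
By (5) and Theorem 3.1,
$$e_n(\delta)\ge\Theta-C(a^{-1/2}+\delta R)\log^CN.$$
The constants here do not depend on $C'$. Taking $C'$ large makes the last term bounded, which proves the claim.

*Dimension at least four.* Apply Lemma 4.1 to the optimal potential with $\psi=P_{R^2}\varphi$ and $R=\delta^{-1/2}$. By Lemma 4.2 and (2),
$$\nabla\psi\prec R^{-1},\qquad K\prec R^{-2},\qquad\Lambda\prec1,\qquad\varphi-\psi\prec\log R.$$
We obtain a certificate with $A=0$, $B\prec\log R$ and, by (4), $\mathbb EJ\ge e_n-C\delta$. Theorem 3.1 finishes this case.

*Dimension three.* Let $R$ be a power of two within a factor two of $\delta^{-2/3}$. For $r=2,4,\dots,R$, put
$$h_r=\int_{r^2/4}^{r^2}P_t\xi\,dt,\qquad b_r=(rR)^{1/4}.$$
By (2), $\nabla^kh_r\prec r^{1/2-k}$ for $k=0,1,2$.

Fix a smooth compactly supported $\tau:\mathbb R\to\mathbb R$ with $\tau(s)=s$ on $[-1,1]$. Then $|1-\tau'(s)|+|\tau''(s)|\le Cs^8$. Define
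$$w_r=h_r-b_r\tau(h_r/b_r),\qquad\psi=P_{R^2}\varphi+\sum_rw_r.$$
We have $(h_r/b_r)^8\prec(r/R)^2$ and $|\nabla h_r|^2/b_r\prec r^{-3/2}$. The chain rule gives $\nabla^kw_r\prec(r/R)^2r^{1/2-k}$ for $k=1,2$. Summing over $r$ and using Lemma 4.2,
$$\nabla\psi\prec R^{-1/2},\qquad K\prec R^{-3/2},\qquad\Lambda\prec1.$$
Thus (4) gives $\mathbb EJ\ge e_n-C/R$.

Lemma 4.2 also gives
$$\varphi-\psi-\sum_rb_r\tau(h_r/b_r)\prec\log R.$$
The sum is bounded deterministically by $C\sum_rb_r\le CR^{1/2}$. So Lemma 4.1 yields a certificate with $A=CR^{1/2}$ and $B\prec\log R$. By Theorem 3.1,
$$\Gamma_n(\delta)\le C/R+C\delta R^{1/2}+C\delta\log^C(1/\delta)\le C\delta^{2/3}.\qquad∎$$

### A.5 Localized Generators

We use two published results.

- **(AST)** For $k$ independent uniform points in the unit square, the expected squared $W_2$ distance between their empirical measure and the uniform law is $(\frac1{4\pi}+o(1))\frac{\log k}k$ (Ambrosio et al., 2019).
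- **(RY)** For $\alpha\in[\frac14,\frac34]$, there is a Lipschitz homeomorphism $\Phi$ of the unit square that fixes the boundary pointwise, has Jacobian $2\alpha$ almost everywhere on the lower half and $2(1-\alpha)$ on the upper half, and satisfies $\mathrm{Lip}(\Phi-\mathrm{id})\le C|1-2\alpha|$ (Rivière and Ye, 1996, Lemma 1; see also Dymond, 2020, Lemma 3.3).

**Proof of Theorem 5.1.**

*Dimension two.* Bisect $[0,\ell]^2$ repeatedly in alternating directions, so that boxes of level $k$ have area $n2^{-k}$. Put $V=\delta^{-2}\log^4(1/\delta)$, with $V=\infty$ if $\delta=0$. Let $k_*$ be the largest even integer with $n2^{-k_*}\ge V$, or $0$ if $n<V$. The boxes of level $k_*$ are squares of area $V_*=n2^{-k_*}$, and $\log V_*=(1+o(1))\log N$.

Call a box $Q$ of level below $k_*$ *good* if both its halves $Q'$ satisfy
$$\big|\mu(Q')-|Q'|\big|\le|Q|^{1/2}\log|Q|.$$
By Bernstein's inequality, $Q$ is bad with probability at most $4e^{-c\log^2|Q|}$. Starting at the root, split good boxes, and stop at bad boxes or at level $k_*$. Let $\bar\mu$ spread the mass $\mu(Q)$ uniformly over each leaf $Q$.

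For each split box, an affine copy of (RY) gives a map $\Phi_Q$ with Jacobian $2\mu(Q')/\mu(Q)$ on each half and
$$\mathrm{Lip}(\Phi_Q-\mathrm{id})\le C|Q|^{-1/2}\log|Q|.$$
It sends the densities $\mu(Q')/|Q'|$ on the halves to the constant density $\mu(Q)/|Q|$. Let $\Phi_k$ equal $\Phi_Q$ on the split boxes of level $k$ and the identity elsewhere. These pieces agree on boundaries. The map $G=\Phi_0\circ\dots\circ\Phi_{k_*-1}$, which is the identity if $k_*=0$, satisfies $G_\#\bar\mu=\lambda$. If $k_*>0$, then for small $\delta$,
$$\mathrm{Lip}(G)\le\exp(CV^{-1/2}\log V)\le1+\delta.$$

Hence $\mathcal C(G_\#\mu)$ is at most $(1+\delta)^2/n$ times the total cost of matching $\mu$ to $\bar\mu$ within the leaves. Condition on the counts in all squares of level $k_*$. These counts determine the tree, and the points in each square remain independent and uniform. A leaf of level $k_*$ has $(1+o(1))V_*$ points, so by (AST) its expected cost is $V_*(\frac1{4\pi}+o(1))\log V_*$. There are at most $n/V_*$ such leaves.

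A bad leaf is the root or has a good parent, so its cost is at most $C|Q|^2$. After division by $n$, the bad leaves of one level contribute at most $C|Q|e^{-c\log^2|Q|}$ in expectation. The sum over levels is $o(1)$.

*Dimension three.* Fix a nonzero $\chi\in C_c^\infty((0,1)^3)$ with $\int\chi=0$ and $\|\nabla^2\chi\|_{\rm op}\le1$. Let $\kappa\le\frac12$ be a small constant. Since $\ell\ge\delta^{-2/3}$, we can tile $\mathbb T$ by cubes $Q$ of side $r\in[\kappa\delta^{-2/3},2\kappa\delta^{-2/3}]$. Let $\chi_Q$ be $\chi$ composed with the natural map from $Q$ to the unit cube, and put
$$X_Q=\int\chi_Q\,d\mu,\qquad\psi=-\delta r^2\sum_Q\mathrm{sign}(X_Q)\chi_Q,\qquad G=\mathrm{id}+\nabla\psi.$$
Then $\mathrm{Lip}(G)\le1+\delta$. Taylor's formula gives
$$|G(x)-y|^2\le(1+\delta)|x-y|^2+2\big(\psi(x)-\psi(y)\big)+C\delta^2r^2.$$

For $r\ge1$, we have $\mathbb EX_Q^2=r^3\int\chi^2$ and $\mathbb EX_Q^4\le Cr^6$. Hölder's inequality yields $\mathbb E|X_Q|\ge cr^{3/2}$. Integrate the preceding display against the optimal coupling of $\mu$ and $\lambda$. Since $e_n\le C$ by Lemma 4.2,
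$$\Gamma_n(\delta)\ge c\delta r^{1/2}-C\delta^2r^2-C\delta\ge(c\kappa^{1/2}-C\kappa^2)\delta^{2/3}-C\delta.$$
Choose $\kappa$ small, and then $\delta_0$ small.

*Dimension at least four.* Let $D\ge2$ be a large constant and put $r=1/(8\omega_{d-1}D^{d-1})$. Call two sample points an *isolated pair* if their distance lies in $[r/2,r]$ and no third point is within distance one of either. For large $n$, the expected number of isolated pairs is at least $cr^dn$. Distinct isolated pairs are disjoint.

For the optimal map, each cell $V_i=T^{-1}(x_i)\subset\mathbb R^d$ has volume one. If $y\in V_i$, then $|y-x_i|\le v^\sharp(x_i)(1+|y-x_i|)^{1/16}$. Thus $V_i\not\subset B(x_i,D)$ implies $v^\sharp(x_i)\ge\sqrt D$. By Lemmas 2.1 and 4.2, the expected number of such points is at most $C_qD^{-q/2}n$ for every $q$. Take $q>2d(d-1)$ and then fix $D$ large. The expected number of isolated pairs with both cells inside their balls of radius $D$ is then at least $cn$.

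For such a pair, choose adjacent representatives and put $e=(x_i-x_j)/|x_i-x_j|$. By monotonicity of $T$, there is a number $s$ with
$$V_i\subset\{y\cdot e\ge s\},\qquad V_j\subset\{y\cdot e\le s\}.$$
A slab of width $4r$ contains at most half of $V_i$. The barycenters $\beta_i,\beta_j$ of the cells therefore satisfy $(\beta_i-\beta_j)\cdot e\ge2r$.

Move $x_i$ by $te$ and $x_j$ by $-te$, where $t=\delta r/8$, and keep the cells unchanged. The total cost changes by
$$2t\big(|x_i-x_j|-(\beta_i-\beta_j)\cdot e\big)+2t^2\le-tr.$$
All these moves are realized by adding to the identity the functions $\pm te\,(1-8|z-x|/r)_+$, one for each moved point $x$. They are $\delta$-Lipschitz, their supports are disjoint, and no support contains another sample point. The resulting generator is $(1+\delta)$-Lipschitz, so $\Gamma_n(\delta)\ge c\delta$. ∎

**Proof of Corollary 5.1.** Let $X$ be either $\mathcal C(\mu)^{1/2}$ or $\inf_G\mathcal C(G_\#\mu)^{1/2}$. By the triangle inequality for $W_2$, $X$ is a $2n^{-1/2}$-Lipschitz function of the sample in $\mathbb T^n$. The Poincaré inequality gives $\mathrm{Var}X\le C\ell^2/n$. Hence
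$$X=(\mathbb EX^2)^{1/2}+O_{\mathbb P}(n^{1/d-1/2}).$$

For $d=2$, Theorem 1.1(a) and $e_n\sim(\log n)/4\pi$ give the claim. For $d\ge3$, we have $c\le e_n\le C$. The lower bound holds because balls of a small fixed radius about the samples cover at most half of $\mathbb T$. Therefore
$$\varrho_n=\sqrt{1-\Gamma_n(\delta)/e_n}+o_{\mathbb P}(1).$$
Since $\Gamma_n(\delta)\ge c\delta$ for large $n$, the claim follows. ∎
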